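\documentclass[aps,pre,onecolumn,amssymb,amsmath]{revtex4-2}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\St}{S_{\mathrm{tree}}}
\newcommand{\pdeg}{p_{\mathrm{deg}}}

\begin{document}

\title{Transient behavior on uncorrelated directed random graphs by counting paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tarnowski, Neri and Vivo used the cavity method to obtain a universal formula for the mean squared norm of a linear dynamical system on a sparse directed random graph with independent in- and out-degrees. We prove this formula by counting paths. On the limiting tree, where the cavity calculation takes place, it is a geometric series, and it holds for any law of the decay rates, any finite mean degree and any couplings of finite variance. We then justify the limit of large graphs, for prescribed degree sequences whose mean degree and mean product of in- and out-degree converge to their tree values and whose largest degree is $O(\sqrt N)$. The response of a single sample converges to the formula in probability. The disorder average converges at time $t$ if the couplings also satisfy $\E e^{2t|J|}<\infty$. Examples show that the average can diverge if this condition or the degree cutoff is dropped.
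\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When an ecosystem or a neural circuit is pushed away from a stationary state, the disturbance travels along the network of interactions before it dies out or takes over. The leading eigenvalue decides the final outcome but says little about this intermediate stage. It is therefore natural to ask which features of the network control the response at finite times.

Close to the stationary state, the deviation $\bm y(t)\in\mathbb R^N$ obeys $\dot{\bm y}=A\bm y$. Let $\langle\cdot\rangle$ be the average over $\bm y(0)$ uniform on the unit sphere, and let $\E$ be the average over a random matrix $A$. The response is measured by
\begin{equation}
S_N(t;A)=\langle|\bm y(t)|^2\rangle,\qquad S_N(t)=\E S_N(t;A),\qquad S(t)=\lim_{N\to\infty}S_N(t).
\end{equation}
For fully connected systems with independent centered couplings and a common decay rate, $S(t)$ is an exponential times a Bessel function \cite{Mehlig,Erdos}. Tarnowski, Neri and Vivo \cite{TNV} considered the sparse model
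\begin{equation}
A_{ij}=D_i\delta_{ij}+C_{ij}J_{ij},
\end{equation}
whose three independent ingredients we specify as follows.
\begin{itemize}
\item The $D_i\le0$ are i.i.d.\ with an arbitrary law $p_D$.
\item The real couplings $J_{ij}$ are i.i.d.\ with $\E J^2<\infty$. They need not be centered.
\item $C_{ij}=1$ if $(i,j)$ is an edge of a directed graph $G$, and $C_{ij}=0$ otherwise. The graph is uniform among those with no loops or repeated edges and with prescribed in-degrees $a_i$ and out-degrees $b_i$. It has $M=\sum_ia_i=\sum_ib_i$ edges. The degrees follow a product law built from a distribution $\pdeg$ of mean $0<c<\infty$, in the sense that
\begin{equation}
\frac{\#\{i:a_i=k,\ b_i=l\}}N\to\pdeg(k)\pdeg(l),\qquad \frac MN\to c,\qquad \frac1N\sum_ia_ib_i\to c^2. \label{deg}
\end{equation}
\end{itemize}
The main result of Ref.~\cite{TNV}, its Eq.~(60), is
\begin{equation}
S(t)=\frac1{(2\pi\mathrm i)^2}\oint_\gamma\oint_\gamma\frac{e^{t(z+w)}\,\dd z\,\dd w}{g(z,w)^{-1}-r^2},\qquad
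g(z,w)=\E\frac1{(z-D)(w-D)},\qquad r^2=c\,\E J^2, \label{main}
\end{equation}
where $\gamma$ surrounds the support of $p_D$ (see Sec.~\ref{sec:tree}). The graph and the couplings enter only through $r$.

The derivation in Ref.~\cite{TNV} embeds a product of two resolvents in a $2N\times2N$ matrix, reorders this matrix, and uses Schur complements to obtain cavity recursions for $2\times2$ blocks on a tree. The recursions are then specialized to oriented trees and averaged. The result is transferred to $G$ because $G$ is locally tree-like, without an estimate of the error.

Here we replace that derivation by one observation: in an oriented tree, two nodes are joined by at most one walk. The squared norm is then a sum of squares, and Eq.~\eqref{main} is a geometric series in the length of the walk. If the transfer from the tree to $G$ is granted, as in Ref.~\cite{TNV}, this is the whole proof, and it needs only $r<\infty$.

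We also prove the transfer, under the assumption
\begin{equation}
\Delta:=\max_i\max(a_i,b_i)=O(\sqrt N). \label{cut}
\end{equation}
This is the structural cutoff, the usual condition for a simple graph to be free of degree--degree correlations \cite{Boguna}; Ref.~\cite{TNV} takes such correlations to be absent. It excludes no $\pdeg$: one can take $\lfloor N\pdeg(k)\pdeg(l)\rfloor$ nodes of degrees $(k,l)$ for all $k,l\le\sqrt N$ and leave the other nodes isolated. Under Eq.~\eqref{cut}, we show that $S_N(t;A)$ tends to the integral in Eq.~\eqref{main} in probability, and that $S_N(t)$ tends to it if $\E e^{2t|J|}<\infty$. Reference~\cite{TNV} states neither the cutoff nor the moment condition, but Eq.~\eqref{main} can fail if either is omitted.

The work closest to our argument is that of Chotibut, Gudowska-Nowak and Nowak \cite{Chotibut}. They express the entropy production of a linear system with a common decay rate through pairs of walks with the same endpoints, and explain its universality by the dominance of pairs of identical walks. Their limit $N\to\infty$ is taken at fixed walk length, for ensembles that include oriented trees and Erd\H os--R\'enyi graphs with centered weights. Walks of fixed length in regular directed graphs are counted in Ref.~\cite{Dadoun}, and Ref.~\cite{Metz} treats dynamics on the present type of graph by mean-field theory. Our tools are classical. They are the walk expansion of a matrix function (see, e.g., Ref.~\cite{Giscard}), McKay's switching argument \cite{McKay} with the refinement of Gao and Ohapkin \cite{Gao}, and the use of set partitions to bound numbers of walks in sparse graphs \cite{Bauer}.

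Section~\ref{sec:walks} expands the response in walks, and Sec.~\ref{sec:tree} derives Eq.~\eqref{main} on the tree. Section~\ref{sec:graphs} treats the limit $N\to\infty$ and two special cases, and Sec.~\ref{sec:end} concludes. Appendix~\ref{app:prob} proves convergence in probability, and Appendix~\ref{app:assume} examines the assumptions.

\section{Mapping onto a sum over walks}\label{sec:walks}

A \emph{walk} of length $m\ge0$ is a sequence $\pi=(i_0,\dots,i_m)$ in which each $(i_{s-1},i_s)$ is an edge. It is a \emph{path} if its nodes are distinct. We fix $t>0$ and show that
\begin{equation}
S_N(t;A)=\frac1N\sum_{\pi\sim\pi'}W_\pi W_{\pi'},\qquad W_\pi=J_\pi\,f(t;D_{i_0},\dots,D_{i_m}). \label{pairs}
\end{equation}
Here $\pi\sim\pi'$ means that the two walks have the same first node and the same last node, and $J_\pi=\prod_{s=1}^mJ_{i_{s-1}i_s}$. The function $f(\,\cdot\,;x_0,\dots,x_m)$ is the convolution on $[0,\infty)$ of the $m+1$ exponentials $u\mapsto e^{x_su}$. Since all $x_s\le0$,
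\begin{equation}
0\le f(t;x_0,\dots,x_m)\le t^m/m!\,. \label{fbound}
\end{equation}

By symmetry $\langle y_i(0)y_j(0)\rangle=\delta_{ij}/N$, so $S_N(t;A)=N^{-1}\sum_{i,j}[e^{tA}]_{ij}^2$. Variation of constants gives
\begin{equation}
[e^{tA}]_{ij}=e^{tD_i}\delta_{ij}+\sum_kC_{ik}J_{ik}\int_0^te^{(t-u)D_i}[e^{uA}]_{kj}\,\dd u,
\end{equation}
and iteration yields
\begin{equation}
[e^{tA}]_{ij}=\sum_{\pi:\,i\to j}W_\pi. \label{expand}
\end{equation}
The factor $1/m!$ in Eq.~\eqref{fbound} makes the remainder vanish and the series converge absolutely. Squaring proves Eq.~\eqref{pairs}.

\section{Oriented trees}\label{sec:tree}

We now derive Eq.~\eqref{main} on the tree that describes the nodes reachable from a typical node of $G$. Following an edge biases the in-degree of the node reached but, for a product law, not its out-degree. We therefore take a Galton--Watson tree with offspring law $\pdeg$, with edges pointing away from the root $o$, and with i.i.d.\ $D$'s and $J$'s as before. Its response is $\St(t)=\E\sum_j[e^{tA}]_{oj}^2$, with entries defined by Eq.~\eqref{expand}.

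Exactly one walk leads from $o$ to $j$, so Eq.~\eqref{expand} has one term. On average $c^m$ nodes lie at depth $m$, and the walk to each has $m$ distinct edges and $m+1$ distinct nodes. Hence
\begin{equation}
\St(t)=\sum_{m\ge0}c^m(\E J^2)^m\phi_m=\sum_{m\ge0}r^{2m}\phi_m,\qquad \phi_m=\E f(t;D_0,\dots,D_m)^2, \label{series}
\end{equation}
where $D_0,\dots,D_m$ are independent with law $p_D$.

To sum the series, take a closed interval in $(-\infty,0]$ containing the support of $p_D$. Let $\gamma$ run counterclockwise through the points at distance $R>r$ from it. If the interval is a half-line, $\gamma$ closes at $-\infty$, where $e^{tz}$ decays exponentially. The Laplace transform of $f$ is $\prod_s(z-x_s)^{-1}$. Inverting it, squaring and using independence, we get
\begin{equation}
f(t;x_0,\dots,x_m)=\oint_\gamma\frac{\dd z}{2\pi\mathrm i}\,\frac{e^{tz}}{\prod_s(z-x_s)},\qquad
\phi_m=\oint_\gamma\oint_\gamma\frac{\dd z\,\dd w}{(2\pi\mathrm i)^2}\,e^{t(z+w)}g(z,w)^{m+1}.
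\end{equation}
On the contour $|g|\le R^{-2}$, so $\sum_mr^{2m}g^{m+1}$ converges uniformly to $g/(1-r^2g)=1/(g^{-1}-r^2)$. Thus $\St(t)$ equals the integral in Eq.~\eqref{main}.

\section{Random graphs with prescribed degrees}\label{sec:graphs}

It remains to show that finite graphs approach the tree value.

\medskip
\noindent\textbf{Theorem.} \emph{Consider the model of Sec.~\ref{sec:intro}, with $D_i\le0$, $\E J^2<\infty$ and degrees satisfying Eqs.~\eqref{deg} and \eqref{cut}. Fix $t>0$.}
\begin{enumerate}
\item[(a)] \emph{If $\E e^{2t|J|}<\infty$, then $S_N(t)\to\St(t)$; that is, Eq.~\eqref{main} holds.}
\item[(b)] \emph{Without this extra condition, $S_N(t;A)\to\St(t)$ in probability.}
\end{enumerate}

We first bound edge probabilities and use the bound to count walks. Part (a) then follows by dominated convergence in Eq.~\eqref{pairs}. Part (b) adds a truncation and is proved in Appendix~\ref{app:prob}. Throughout, $N$ is large. We use
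\begin{equation}
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i:\,a_i+b_i>L}(a_i+b_i+a_ib_i)=0, \label{ui}
\end{equation}
which follows from Eq.~\eqref{deg} by subtracting the nodes with $a_i+b_i\le L$ from the full sum.

\subsection{Edge probabilities}\label{sec:switch}

Uniformly over sets $F$ of $\ell\le M/2$ ordered pairs of nodes,
\begin{equation}
\Prob(F\subset G)\le\prod_{(i,j)\in F}\frac{b_ia_j}{M-\ell-o(N)}. \label{switch}
\end{equation}
To see this, fix $(i,j)\in F$ and a graph containing $F$. Choose an edge $(u,v)\notin F$ such that $v$ is neither $i$ nor an out-neighbor of $i$, and $u$ is neither $j$ nor an in-neighbor of $j$. These restrictions involve at most $2\Delta+2=o(N)$ nodes, so by Eq.~\eqref{ui} at least $M-\ell-o(N)$ choices remain. Replace $(i,j),(u,v)$ by $(i,v),(u,j)$. The new graph belongs to the ensemble and contains $F\setminus\{(i,j)\}$. It arises at most $b_ia_j$ times, since $v$ is now an out-neighbor of $i$ and $u$ an in-neighbor of $j$. Induction on $\ell$ gives Eq.~\eqref{switch}.

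The same move removes a loop or a repeated edge from a multigraph without creating another, so the ensemble is nonempty.

\subsection{Counting walks}\label{sec:count}

\subsubsection{Pairs of walks}

Let $H$ be a directed multigraph with $\ell\ge1$ edges that is the union of two walks with common first and last vertices. A \emph{copy} of $H$ is a map from its vertices to the nodes of $G$ that sends its edges to distinct edges of $G$. Let $\mathcal N(H)$ be the expected number of copies divided by $N$. We show that, with a constant $\kappa$ independent of $H$ and $N$,
\begin{equation}
\mathcal N(H)\le(\kappa\sqrt\ell)^\ell,\qquad\text{and}\qquad \mathcal N(H)\to0\ \text{ for each $H$ that is not a path}. \label{shapes}
\end{equation}

Choose $K$ with $\Delta\le K\sqrt N$, $M\le KN$ and $\sum_ia_ib_i\le K^2N$. If $\ell>M/2$, following the edges from the first vertex gives $\mathcal N(H)\le\Delta^\ell\le(2K\sqrt{\ell/c})^\ell$. If $\ell\le M/2$, the denominators in Eq.~\eqref{switch} exceed $cN/4$, and the sum over maps factorizes:
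\begin{equation}
\mathcal N(H)\le\frac{(4/c)^\ell}N\prod_{v\in H}\sigma_v,\qquad
\sigma_v=\sum_i\Big(\frac{a_i}{\sqrt N}\Big)^{\alpha_v}\Big(\frac{b_i}{\sqrt N}\Big)^{\beta_v}, \label{factor}
\end{equation}
where $\alpha_v,\beta_v$ are the in- and out-degrees of $v$ in $H$. In $\sigma_v$, keep one factor of each kind that is present, and bound the surplus factors by $K$. This gives
\begin{equation}
\sigma_v\le K^{\alpha_v+\beta_v}\ \text{ if }\alpha_v,\beta_v\ge1,\qquad \sigma_v\le K^{\alpha_v+\beta_v}\sqrt N\ \text{ otherwise}. \label{sigma}
\end{equation}
Only the first vertex can have $\alpha_v=0$, and only the last can have $\beta_v=0$. Thus $\mathcal N(H)\le(4K^2/c)^\ell$, which proves the first claim.

If $v$ has a surplus factor, its bound in Eq.~\eqref{sigma} improves by a factor $o(1)$. Indeed, the surplus factor is at most $L/\sqrt N$ when $a_i+b_i\le L$, and Eq.~\eqref{ui} controls the other nodes. So $\mathcal N(H)\to0$ unless one vertex has degrees $(0,1)$, one has $(1,0)$, and all others have $(1,1)$. Since $H$ is connected, it is then a path.

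\subsubsection{Paths}

For fixed $m$, we show that
\begin{equation}
\E\,\#\{\text{paths of length $m$ in $G$}\}=N[c^m+o(1)]. \label{paths}
\end{equation}
The case $m=0$ is trivial. For $m\ge1$ and any sequence $\pi=(i_0,\dots,i_m)$, let $P(\pi)$ be the probability that it is a walk in $G$, and set $Q(\pi)=\prod_{s=1}^m(b_{i_{s-1}}a_{i_s}/M)$. With $\nu=\sum_ia_ib_i/M\to c$, we have $\sum_\pi Q=M\nu^{m-1}=N[c^m+o(1)]$. By Eq.~\eqref{shapes}, sequences with a repeated node contribute $o(N)$ to $\sum_\pi P$. It therefore suffices to prove
\begin{equation}
\sum_\pi|P(\pi)-Q(\pi)|=o(N). \label{tv}
\end{equation}

For sequences of distinct nodes, Eq.~\eqref{switch} gives $P\le[1+o(1)]Q$. Hence $\sum_\pi(P-Q)_+=o(N)$, and Eq.~\eqref{tv} follows once $d_m=N^{-1}\sum_\pi(Q-P)$ satisfies $\limsup_Nd_m\le0$. We have $d_1=0$. Summing over one more step multiplies both $P(\pi)$ and $Q(\pi)$ by exactly $b_{i_m}$, so
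\begin{equation}
d_{m+1}=\frac1N\sum_\pi b_{i_m}(Q-P)\le\frac LN\sum_\pi|Q-P|+\frac{\nu^{m-1}}N\sum_{i:\,b_i>L}a_ib_i,
\end{equation}
where $\pi$ has length $m$. Letting $N\to\infty$ and then $L\to\infty$ proves Eq.~\eqref{tv} by induction.

\subsection{General diagonal disorder}\label{sec:limit}

Let $T_{mn}$ be the mean contribution to Eq.~\eqref{pairs} of the pairs with lengths $m$ and $n$. Unless $\pi=\pi'$ is a path, the union of the two walks is one of finitely many graphs that are not paths. By Eq.~\eqref{shapes}, the expected number of such pairs is $o(N)$. Given $G$, each has mean absolute weight at most $t^{m+n}\E|J|^{m+n}$. A path paired with itself has mean weight $(\E J^2)^m\phi_m$. By Eq.~\eqref{paths},
\begin{equation}
T_{mn}\to\delta_{mn}\,r^{2m}\phi_m. \label{termwise}
\end{equation}

To dominate the terms with $k=m+n\ge1$, partition the $k$ steps of a pair into blocks according to the edge they use. Given a partition $\Pi$ with $\ell$ blocks, take two abstract paths of lengths $m$ and $n$. Glue their first vertices, their last vertices, and the steps within each block. The pairs with partition $\Pi$ are exactly the copies of the resulting multigraph, which has $\ell$ edges. Equations \eqref{fbound} and \eqref{shapes} give
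\begin{equation}
|T_{mn}|\le\frac{t^{k}}{m!\,n!}\sum_\Pi(\kappa\sqrt\ell)^\ell\prod_{V\in\Pi}\E|J|^{|V|}, \label{dom}
\end{equation}
and this remains true if all weights are replaced by their absolute values. Now $\sum_{m+n=k}1/(m!\,n!)=2^k/k!$, and there are $k!/(k_1!\cdots k_\ell!)$ ordered partitions with block sizes $k_1,\dots,k_\ell$. The right-hand sides of Eq.~\eqref{dom} therefore add up to
\begin{equation}
\sum_{\ell\ge1}\frac{(\kappa\theta\sqrt\ell)^\ell}{\ell!}<\infty,\qquad
\theta=\sum_{j\ge1}\frac{(2t)^j\,\E|J|^j}{j!}=\E e^{2t|J|}-1.
\end{equation}
By dominated convergence we may sum Eq.~\eqref{termwise} over $m,n$. The result is Eq.~\eqref{series}, which proves part (a).

\subsection{Fixed and bimodal diagonal disorder}

The two explicit cases of Ref.~\cite{TNV} can be read off Eq.~\eqref{series} without computing residues. If $D=-\mu$, then $f=e^{-\mu t}t^m/m!$, so
\begin{equation}
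\St(t)=e^{-2\mu t}\sum_{m\ge0}\frac{(rt)^{2m}}{(m!)^2}=e^{-2\mu t}I_0(2rt).
\end{equation}
Next let $D=-\mu_2$ with probability $q$, and $D=-\mu_1$ otherwise. If $n$ of the $m+1$ nodes have rate $\mu_2$, with $1\le n\le m$, Euler's integral for Kummer's function gives
\begin{equation}
f=\int_0^t\frac{u^{n-1}e^{-\mu_2u}}{(n-1)!}\,\frac{(t-u)^{m-n}e^{-\mu_1(t-u)}}{(m-n)!}\,\dd u
=e^{-\mu_1t}\frac{t^m}{m!}\,{}_1F_1\big(n;m+1;(\mu_1-\mu_2)t\big).
\end{equation}
The last expression is also correct for $n=0$ and $n=m+1$. Since $n$ is binomial,
\begin{equation}
\St(t)=e^{-2\mu_1t}\sum_{m\ge0}\frac{(rt)^{2m}}{(m!)^2}\sum_{n=0}^{m+1}\binom{m+1}nq^n(1-q)^{m+1-n}\,{}_1F_1\big(n;m+1;(\mu_1-\mu_2)t\big)^2.
\end{equation}
This is Eqs.~(76)--(77) of Ref.~\cite{TNV}, whose two Bessel functions are the terms $n=0$ and $n=m+1$.

\section{Conclusions and outlook}\label{sec:end}

The universality of Eq.~\eqref{main} has a direct explanation. A path contributes its squared weight, and each further step multiplies the mean number of paths by $c$ and their mean squared coupling by $\E J^2$. The mean coupling could enter only through pairs of different walks with the same endpoints, and these are negligible under the assumptions of the theorem.

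Two matters lie outside our argument. The recursions of Ref.~\cite{TNV} also apply to trees with bidirectional edges, where walks can backtrack and Eq.~\eqref{main} is not claimed. We have also not determined the weakest cutoff under which the theorem holds. Appendix~\ref{app:assume} shows that, in part (a), the exponent $1/2$ of Eq.~\eqref{cut} cannot be raised above $3/4$.

\appendix

\section{Couplings of finite variance}\label{app:prob}

We prove part (b). Write $S_N(t;A)=\sum_mY_m+Z$, where $Y_m$ is $N^{-1}$ times the sum of $W_\pi^2$ over paths of length $m$, and $Z$ collects all other pairs in Eq.~\eqref{pairs}.

\subsection{The remainder $Z$}

For $L\ge1$, let $\mathcal E_L$ be the event that $\sum_{i,j}C_{ij}J_{ij}^2\le LN$ and that $|J_\omega|\le L^\ell$ for every simple directed cycle $\omega$ of length $\ell\le M/2$. By Eqs.~\eqref{factor} and \eqref{sigma}, the expected number of such cycles of length $\ell$ is at most $(4K^2/c)^\ell$. Markov's inequality gives
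\begin{equation}
1-\Prob(\mathcal E_L)\le\frac{K\,\E J^2}L+\sum_{\ell\ge2}\Big(\frac{4K^2\,\E|J|}{cL}\Big)^\ell,
\end{equation}
which tends to zero as $L\to\infty$, uniformly in $N$.

On $\mathcal E_L$ the matrix $(C_{ij}|J_{ij}|)$ has norm at most $\sqrt{LN}$. The pairs with $m+n>M/2$ thus contribute at most $\sum_{k>M/2}(2t\sqrt{LN})^k/k!\to0$. For the other pairs, erase cycles from each walk until a path remains. A path uses each edge at most once, so on $\mathcal E_L$
\begin{equation}
|J_\pi J_{\pi'}|\le L^{m+n}\prod_e(1+J_e^2),
\end{equation}
where $e$ runs over the distinct edges of the pair. For fixed $m,n$, the mean of the right-hand side given $G$ is bounded. Moreover, Eq.~\eqref{dom} holds for these terms with $\E|J|^j$ replaced by $L^j(1+\E J^2)$, which makes $\theta$ finite. The argument of Sec.~\ref{sec:limit} now gives $\E(|Z|\mathbf 1_{\mathcal E_L})\to0$. Hence $Z\to0$ in probability.

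\subsection{The sum over paths}

By Eq.~\eqref{paths}, $\E Y_m\to r^{2m}\phi_m$. For $m\ge1$, Eq.~\eqref{shapes} gives the summable bound $\E Y_m\le(\kappa\sqrt m\,t^2\E J^2)^m/(m!)^2$. It remains to show that $\E|Y_m-\E Y_m|\to0$ for each $m$. For $m=0$ this is the law of large numbers.

For $m\ge1$, define $Y_m^L$ by keeping only the paths whose nodes all have $a_i+b_i\le L$, and replacing $W_\pi^2$ by $\min(W_\pi^2,L)$. Equations \eqref{tv} and \eqref{ui}, together with $\E W_\pi^2<\infty$, give $\lim_L\limsup_N\E(Y_m-Y_m^L)=0$.

For fixed $L$ there are $O(N)$ retained paths, and each meets $O(1)$ others. Intersecting pairs therefore contribute $O(1/N)$ to $\E(Y_m^L)^2$. Two node-disjoint paths have independent weights, and by Eq.~\eqref{switch} both are present with probability at most $[1+o(1)]Q(\pi)Q(\pi')$. With Eq.~\eqref{tv} we obtain $\E(Y_m^L)^2\le(\E Y_m^L)^2+o(1)$. The variance of $Y_m^L$ thus vanishes, and letting $L\to\infty$ completes the proof.

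\section{The role of the assumptions}\label{app:assume}

\subsection{Exponential moments}

Let $D=-\mu$ and $\pdeg(1)>0$. For large $N$, two nodes of degrees $(1,1)$ form an isolated two-cycle with positive probability, because the remaining degrees can be realized (Sec.~\ref{sec:switch}). If its two couplings have the same sign and exceed $x$ in modulus, then $A$ has an eigenvalue above $x-\mu$, and $S_N(t;A)\ge e^{2t(x-\mu)}/N$. So $S_N(t)<\infty$ forces $\Prob(|J|>x)=O(e^{-tx})$.

In this setting, Eq.~\eqref{main} therefore holds for all $t>0$ if and only if $|J|$ has all exponential moments. For the Laplace couplings simulated in Ref.~\cite{TNV}, the exact average is infinite at large $t$, while individual samples obey part (b).

\subsection{The degree cutoff}

Let $D=-\mu$ and $J=1$. Give a node $u$ the degrees $(0,h)$, a node $v$ the degrees $(h,0)$, and all other nodes $(1,1)$, where $N^{3/4}\ll h\ll N$. Then Eq.~\eqref{deg} holds with $c=1$.

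The graph consists of cycles and of $h$ paths from $u$ to $v$. Of these paths, $h'\ge h-1$ have interior nodes, say $n'\le N$ in total. Given $h'$ and $n'$, the interior sizes in random order form a uniform composition of $n'$ into $h'$ positive parts. The mean number of parts equal to one is $h'(h'-1)/(n'-1)\ge(h-2)^2/N$. Each adds $e^{-\mu t}t^2/2$ to $[e^{tA}]_{uv}$, and all other terms are nonnegative. By Jensen's inequality,
\begin{equation}
S_N(t)\ge e^{-2\mu t}\,\frac{t^4(h-2)^4}{4N^3}\to\infty.
\end{equation}

\subsection{Random degrees}

Suppose that the degrees are themselves random, that Eq.~\eqref{deg} holds in probability, and that $\Delta/\sqrt N$ is bounded in probability. Part (b) then follows by conditioning on the degrees.

The average over everything, degrees included, also converges if $\lambda=\E e^{2t|J|}<\infty$ and $N^{-1}\sum_i\E\lambda^{a_i+b_i}$ is bounded. The degree conditions hold for the directed Erd\H os--R\'enyi graph, whose $\pdeg$ is Poisson. To prove the claim, we use Bernstein's inequality $\Tr(e^{X^T}e^X)\le\Tr e^{X+X^T}$, valid for every real square matrix $X$ \cite{Bernstein}. Let $h_i$ be the sum of $|J|$ over the $a_i+b_i$ edges at node $i$. By diagonal dominance, $\operatorname{diag}(h_i)-A-A^T$ is positive semidefinite. Hence
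\begin{equation}
S_N(t;A)\le\frac1N\sum_ie^{th_i},\qquad \E\big[S_N(t;A)^2\big]\le\frac1N\sum_i\E\lambda^{a_i+b_i}.
\end{equation}
With a bounded second moment, convergence in probability implies convergence of the mean.

Some condition on rare degree sequences is needed here. A node with both degrees at least $2N/3$ lies on at least $N/3$ two-cycles. For $J=1$ and $D=-\mu$, the Perron--Frobenius theorem then gives an eigenvalue of at least $\sqrt{N/3}-\mu$. If such a node occurs with probability at least an inverse power of $N$, the full average diverges for every $t>0$.

\end{document}
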